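\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pw}{\mathsf{P}}

\title{A SHORT PROOF OF UNBOUNDED CAPACITY\\ FOR MULTIPATH CHANNELS WITH\\
FASTER-THAN-EXPONENTIAL DECAY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koch and Lapidoth proved that a noncoherent multipath fading channel
with a nonzero first path has unbounded capacity when its path
variances decay faster than exponentially. We give a short proof in
which the inputs are powers of an integer and the receiver rounds the
logarithm of the output magnitude. The analysis rests on the
inequalities of Markov and Fano. It uses neither differential entropy
nor independence between the paths.
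\end{abstract}

\section{Introduction}
\label{sec:intro}
The subject of this note is a multipath fading channel whose path gains
are known to the two terminals only through their law. The question is
whether capacity grows without bound with the signal-to-noise ratio
(SNR).

For a single path with stationary, ergodic fading of finite variance
and finite entropy rate, Lapidoth and Moser \cite{LM} found that
capacity grows like $\log\log\SNR$. Koch and Lapidoth treated several
independent paths, again under entropy conditions on the gains. They
obtained the same growth for finitely many paths \cite{KLfinite}, and
bounded capacity when the ratio of successive path variances stays
away from zero \cite{KLbounded}. In \cite{KL} they showed that
faster-than-exponential decay of the variances makes capacity
unbounded. This is the theorem that we reprove.

The proof in \cite{KL} alternates silent guard intervals with blocks
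of continuous, circularly-symmetric inputs of increasing power. Its
central step is an inequality for $I(X;HX+W)$ imported from
\cite[Lemma~4]{Lap}. To evaluate it, two further results are taken from
\cite{LM}: an entropy formula for circularly-symmetric variables, and
the finiteness of $\E\log|H|^2$. The guard length is then tuned to the
SNR, and two limits are taken. The journal version
\cite[Prop.~5]{KLjournal} relies on the same lower bound, and we know
of no other proof.

Here we fix the number $M$ of values that a symbol may take, and we
spend whatever power is needed to tell these values apart. The input
is $M^{S_k}$, where the integer exponent $S_k$ follows a sawtooth. On
the upper half of each tooth the present input dominates all
interference. Fading then merely shifts the exponent, and for large $M$
rounding removes the shift. This replaces the three imported results,
and it needs no guard intervals and no expansion in the SNR.

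Two of the ideas are borrowed. Letting the power rise periodically, so
that each symbol dominates its predecessors, and giving up half of the
time slots, are from \cite{KL}; the rising power levels go back to
\cite{KLfinite} and \cite{Lap}. Discrete amplitudes spaced on a
logarithmic scale are familiar from single-path Rayleigh fading: see
\cite{CHKM} for discrete inputs of unbounded mutual information, and
\cite{God} for a packing argument. Our contribution is to combine the
two so that the multipath theorem reduces to one first-moment estimate.

\subsection{Channel Model}
\label{sub:channel}
Complex inputs $X_1,X_2,\ldots$ produce the outputs
\begin{equation}
  \label{eq:channel}
  Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}X_{k-\ell}+Z_k,\qquad k\ge1.
\end{equation}
The gains $H_k^{(\ell)}$ ($k\ge1$, $\ell\ge0$) and the noise samples
$Z_k$ are complex random variables, jointly independent of the inputs.
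Throughout, $\sigma>0$ is a constant with $\E|Z_k|\le\sigma$ for all $k$.

The \emph{Koch--Lapidoth model} \cite{KL} is the following special
case. The noise is white, circularly-symmetric Gaussian of variance
$\sigma^2$. The paths $\{H_k^{(\ell)}\}_{k\ge1}$ are zero-mean
stationary processes, independent of one another and of the noise.
Their variances $\alpha_\ell$ are summable, with $\alpha_0>0$, and
their differential entropy rates $h_\ell$ satisfy
$\inf\{h_\ell:\alpha_\ell>0\}>-\infty$.

The proof below does not use this entropy condition. That matters,
because $h_\ell\le\log(\pi e\alpha_\ell)$, so the condition taken
literally would leave only finitely many nonzero paths. (The argument
in \cite{KL} needs it only for $\ell=0$.) Our proof covers infinitely
many paths, as \cite{KL} intends.

\subsection{Channel Capacity}
\label{sub:capacity}
Write $X_1^n=(X_1,\ldots,X_n)$, and let $\log$ be the natural
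logarithm. As in \cite{KL}, capacity means
\begin{equation}
  \label{eq:capacity}
  C(\SNR)=\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
  \qquad \SNR=\frac{\Pw}{\sigma^2},
\end{equation}
the supremum being over input laws with
$\frac1n\sum_{k=1}^n\E|X_k|^2\le\Pw$. This quantity is nondecreasing in
the SNR. Neither \cite{KL} nor this note asserts a coding theorem for
it. The main theorem of \cite{KL} reads as follows.

\begin{theorem}[{Koch and Lapidoth \cite[Thm.~2]{KL}}]
  \label{thm:KL}
  In the Koch--Lapidoth model, with the convention $1/0=\infty$,
  \begin{equation}
    \label{eq:KL}
    \left(\lim_{\ell\to\infty}\frac1\ell\log\frac1{\alpha_\ell}=\infty\right)
    \Longrightarrow
    \left(\sup_{\SNR>0}C(\SNR)=\infty\right).
  \end{equation}
\end{theorem}

\subsection{Main Result}
\label{sub:result}
We state the result under just those assumptions that the short proof
uses.

\begin{theorem}
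  \label{thm:main}
  Suppose that in the channel \eqref{eq:channel}
  \begin{itemize}
  \item[(i)] $H_1^{(0)},H_2^{(0)},\ldots$ are identically distributed,
    and $\Pr\bigl(H_1^{(0)}\ne0\bigr)>0$;
  \item[(ii)] $\E\bigl|H_k^{(\ell)}\bigr|\le a_\ell<\infty$ for all
    $k,\ell\ge1$, where $a_\ell^{1/\ell}\to0$ as $\ell\to\infty$.
  \end{itemize}
  Then $C(\SNR)\to\infty$ as $\SNR\to\infty$.
\end{theorem}
\begin{proof}
  This occupies Section~\ref{sec:proof}.
\end{proof}

Theorem~\ref{thm:KL} follows at once. Stationarity and $\alpha_0>0$
give (i). The Cauchy--Schwarz inequality allows
$a_\ell=\sqrt{\alpha_\ell}$ in (ii), and the hypothesis in
\eqref{eq:KL} says exactly that $a_\ell^{1/\ell}\to0$.

\section{Proof of Theorem 2}
\label{sec:proof}
Section~\ref{sub:lowerbound} gives a lower bound on capacity for each
integer $M\ge2$. Section~\ref{sub:unbounded} lets $M$ grow.

\subsection{Capacity Lower Bound}
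\label{sub:lowerbound}
By (ii) and the root test, $\sum_{\ell\ge1}a_\ell z^\ell$ converges for
every $z>0$. Hence $c=1+\sigma+\sum_{\ell\ge1}a_\ell$ is finite, and,
given $M$, we can pick an integer $L\ge1$ with
\begin{equation}
  \label{eq:L}
  \sum_{\ell>L}a_\ell M^{M\ell}\le1.
\end{equation}

\paragraph{The input.}
Let $J_1,J_2,\ldots$ be independent and uniform on $\{1,\ldots,M\}$,
and put
\begin{equation}
  \label{eq:input}
  X_k=M^{S_k},\qquad S_k=M\cdot(k\bmod 2L)+J_k,
\end{equation}
where $k\bmod 2L\in\{0,\ldots,2L-1\}$. Since $1\le S_k\le2LM$, the
power constraint holds with $\Pw=M^{4LM}$.

\paragraph{The interference.}
Call $k$ \emph{good} if $k\bmod 2L\ge L$, and fix a good $k$. For
$1\le\ell<k$,
\begin{equation}
  \label{eq:exponents}
  S_{k-\ell}-S_k\le
  \begin{cases}
    -1, & \ell\le L,\\
    M\ell-1, & \ell>L.
  \end{cases}
\end{equation}
In the first case $k-\ell$ has a smaller residue than $k$, and
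$J_{k-\ell}-J_k\le M-1$. In the second case we use $S_{k-\ell}\le2LM$
and $S_k\ge LM+1$.

Write $Y_k=X_k\bigl(H_k^{(0)}+V_k\bigr)$. By \eqref{eq:channel},
\eqref{eq:exponents}, and $X_k\ge M$,
\begin{equation*}
  M|V_k|\le\sum_{\ell=1}^{L}\bigl|H_k^{(\ell)}\bigr|
  +\sum_{\ell>L}M^{M\ell}\bigl|H_k^{(\ell)}\bigr|+|Z_k|.
\end{equation*}
By \eqref{eq:L} the right-hand side has mean at most $c$, so Markov's
inequality gives
\begin{equation}
  \label{eq:markov}
  \Pr\bigl(|V_k|\ge M^{-1/2}\bigr)\le cM^{-1/2}.
\end{equation}

\paragraph{Rounding.}
Suppose that $|V_k|<M^{-1/2}$ and
$2M^{-1/2}\le\bigl|H_k^{(0)}\bigr|\le M^{1/2}-1$. Then
$M^{-1/2}<|Y_k|/X_k<M^{1/2}$, so $S_k$ is the integer nearest to
$\log_M|Y_k|$. By (i) and \eqref{eq:markov}, rounding therefore
recovers $X_k$ from $Y_k$ with probability at least
\begin{equation}
  \label{eq:q}
  q_M=\Pr\Bigl(2M^{-1/2}\le\bigl|H_1^{(0)}\bigr|\le M^{1/2}-1\Bigr)-cM^{-1/2}.
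\end{equation}
Fano's inequality \cite[Thm.~2.10.1]{CT} states that if $X$ is uniform
on $M$ values and some function of $Y$ equals $X$ with probability at
least $q$, then $I(X;Y)\ge q\log M-\log2$. Thus
$I(X_k;Y_k)\ge q_M\log M-\log 2$ at every good $k$.

The inputs are independent, so the chain rule gives
\begin{equation*}
  I(X_1^n;Y_1^n)=\sum_{k=1}^nI\bigl(X_k;Y_1^n,X_1^{k-1}\bigr)
  \ge\sum_{k\le n,\ k\text{ good}}I(X_k;Y_k).
\end{equation*}
The good times have density $1/2$, and we arrive at
\begin{equation}
  \label{eq:bound}
  C\bigl(M^{4LM}/\sigma^2\bigr)\ge\tfrac12\bigl(q_M\log M-\log2\bigr).
\end{equation}

\subsection{Unbounded Capacity}
\label{sub:unbounded}
As $M\to\infty$, the events in \eqref{eq:q} increase to
$\bigl\{H_1^{(0)}\ne0\bigr\}$, while $c$ stays fixed. Hence
$q_M\to\Pr\bigl(H_1^{(0)}\ne0\bigr)>0$, and the right-hand side of
\eqref{eq:bound} tends to infinity. Since $C$ is nondecreasing, this
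proves Theorem~\ref{thm:main}.\qed

\begin{remark}
  The argument also yields the known growth rate for finitely many
  paths. Assume (i) and (ii), with $a_\ell=0$ for all $\ell$ beyond a
  fixed $L\ge1$. The second case of \eqref{eq:exponents} is then not
  needed, so the period $2L$ may be replaced by any integer $N>L$. The
  good times have density $1-L/N$, and \eqref{eq:bound} becomes
  \begin{equation*}
    C\bigl(M^{2NM}/\sigma^2\bigr)\ge(1-L/N)\bigl(q_M\log M-\log2\bigr).
  \end{equation*}
  For fixed $N$, the largest $M$ with $M^{2NM}\le\Pw$ satisfies
  $\log M\sim\log\log\SNR$. Letting first the SNR and then $N$ grow
  gives
  \begin{equation*}
    \liminf_{\SNR\to\infty}\frac{C(\SNR)}{\log\log\SNR}
    \ge\Pr\bigl(H_1^{(0)}\ne0\bigr).
  \end{equation*}
  When $H_1^{(0)}$ has a density the right-hand side is $1$, which
  recovers the direct part of \cite[Thm.~1]{KLfinite}.
\end{remark}

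\section{Summary}
\label{sec:summary}
We reproved the theorem of Koch and Lapidoth in three steps:
\begin{itemize}
\item Faster-than-exponential decay makes the distant past negligible
  on the upper half of a sufficiently long sawtooth, whatever its slope.
\item There the recent past is negligible too, so rounding recovers an
  $M$-ary symbol with a probability that stays away from zero as $M$
  grows.
\item Fano's inequality turns this into mutual information of order
  $\log M$ per channel use.
\end{itemize}
Beyond the decay of the mean path magnitudes, the proof needs only a
first path with a fixed law that is not concentrated at zero, and noise
of bounded mean magnitude. The inputs are bounded, so the conclusion
also holds under a peak-power constraint. We did not try to save power,
and at a given SNR the explicit bound of \cite{KL} can be better than
\eqref{eq:bound}.

\begin{thebibliography}{9}

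\bibitem{LM}
A.~Lapidoth and S.~M. Moser, ``Capacity bounds via duality with
applications to multiple-antenna systems on flat fading channels,''
\emph{IEEE Trans. Inform. Theory}, vol.~49, no.~10, pp.~2426--2467, 2003.

\bibitem{KLfinite}
T.~Koch and A.~Lapidoth, ``On multipath fading channels at high SNR,''
in \emph{Proc. IEEE Int. Symp. Inform. Theory}, Toronto, 2008.
arXiv:0801.0672.

\bibitem{KLbounded}
T.~Koch and A.~Lapidoth, ``Multipath channels of bounded capacity,'' in
\emph{Proc. IEEE Inform. Theory Workshop}, Porto, 2008. arXiv:0711.3152.

\bibitem{KL}
T.~Koch and A.~Lapidoth, ``Multipath channels of unbounded capacity,''
in \emph{Proc. IEEE 25th Convention of Electrical and Electronics
Engineers in Israel}, Eilat, 2008, pp.~640--644. arXiv:0810.2208.

\bibitem{Lap}
A.~Lapidoth, ``On the high-SNR capacity of noncoherent networks,''
\emph{IEEE Trans. Inform. Theory}, vol.~51, no.~9, pp.~3025--3036, 2005.

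\bibitem{KLjournal}
T.~Koch and A.~Lapidoth, ``On multipath fading channels at high SNR,''
\emph{IEEE Trans. Inform. Theory}, vol.~56, no.~12, pp.~5945--5957,
2010. Numbering as in arXiv:0901.0521.

\bibitem{CHKM}
R.-R. Chen, B.~Hajek, R.~Koetter, and U.~Madhow, ``On fixed input
distributions for noncoherent communication over high-SNR
Rayleigh-fading channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~50,
no.~12, pp.~3390--3396, 2004.

\bibitem{God}
M.~Godavarti, ``Diversity vs.\ degrees of freedom in Gaussian fading
channels,'' arXiv:2602.14371, 2026.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
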